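\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Tdet}{\operatorname{Tdet}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ai}{\operatorname{Ai}}
\begin{document}

\title{A Short Derivation of the Dynamical Correlations among Vicious Random Walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An even number $N$ of Brownian particles leave the origin and are conditioned not to meet until a time $T$. Nagao, Katori and Tanemura showed that their correlation functions at arbitrary times in $(0,T)$ are quaternion determinants. We give an elementary proof. Each observation point is treated as a sink followed by a source. A correlation function then obeys the row expansion of a single Pfaffian, and eliminating $N$ rows yields the formula. We also prove their Airy limit at the edge, for $T-t=\tau N^{-1/3}T$ with $\tau>0$, and its reduction to the correlations of the Gaussian Unitary Ensemble as $\tau\to\infty$.
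\end{abstract}
\maketitle

Fisher's vicious walkers \cite{Fisher} are random walkers on a line that are forbidden to meet. In the diffusion scaling limit they become nonintersecting Brownian particles. Suppose that $N$ of them leave the origin at $t=0$ and that the prohibition lasts until $t=T$. Katori and Tanemura \cite{KT} found that the positions follow the eigenvalue law of the Gaussian Unitary Ensemble (GUE) for $t\ll T$, and that of the Gaussian Orthogonal Ensemble (GOE) at $t=T$. Nagao, Katori and Tanemura \cite{NKT} described the passage between the two: every multitime correlation function is a quaternion determinant, with an explicit limit at the edge. They took the determinant from Nagao's theorem on multimatrix models \cite{Nagao} and the limit from Forrester, Nagao and Honner \cite{FNH}.

Several proofs of such formulas are known. In Refs.~\cite{Nagao,KNT} the full density is rewritten as a quaternion determinant, and the variables are removed one at a time by an integration theorem. Katori \cite{Katori} squares a generating function and transforms it into a Fredholm determinant, in the manner of Tracy and Widom \cite{TW98}. For the discrete Pfaffian Schur process there is a proof by free fermions \cite{BBNV}. The shortest general proof that we know, and the closest to ours, is that of Borodin and Rains \cite{BR}. It works on a finite state space. It embeds the model in a conditional Pfaffian $L$-ensemble, finds the correlations of such ensembles from minors of the inverse matrix and inclusion--exclusion, and then inverts a block matrix indexed by all of space-time.

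In this Letter we compute an $n$-point function directly in the continuum, from a matrix of size $N+2n$. The proof consists of a recursion, a row expansion and an elimination. No generating function, auxiliary ensemble or operator inverse is needed. Our matrix has the shape of Stembridge's Pfaffian for paths with some fixed and some free ends \cite{Stembridge}, and the case $n=0$ is de Bruijn's formula \cite{deBruijn}. The sink and the source play the roles of annihilation and creation operators in Wick's theorem, and the elimination is a Schur complement, which also appears in Ref.~\cite{BR}. The simplification comes from cutting the paths at the observation points. Afterwards we derive the edge limit, again without using the results of Refs.~\cite{NKT,Nagao,FNH,KNT}.

Let us write $z=(t,x)$ and $z'=(t',x')$ for space-time points, and put
\begin{equation}
p_z(z')=\frac{e^{-(x'-x)^2/2(t'-t)}}{\sqrt{2\pi(t'-t)}}\quad (t'>t),\qquad p_z(z')=0\quad (t'\le t).
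\label{heat}
\end{equation}
The vanishing at equal times is important. Fix $0<t_1<\dots<t_M<t_{M+1}=T$. Let $x^m=(x^m_1,\dots,x^m_N)$ be the positions at time $t_m$, and set $z^m_j=(t_m,x^m_j)$ and $\Delta(x)=\prod_{j<k}(x_k-x_j)$. The model is defined by the probability density (Eq.~(5) of Ref.~\cite{NKT})
\begin{equation}
P(x^1,\dots,x^M)\propto \Delta(x^1)\prod_{j=1}^N e^{-(x^1_j)^2/2t_1}\int dx^{M+1}\,\sgn\Delta(x^{M+1})\prod_{m=1}^M\det\big[p_{z^m_j}(z^{m+1}_k)\big]_{j,k=1}^N .
\label{model}
\end{equation}
Take $n$ observation points $z_1,\dots,z_n$, of which $n_m$ lie at time $t_m$. The correlation function $\rho(z_1,\dots,z_n)$ is the corresponding marginal of $P$, multiplied by $\prod_m N!/(N-n_m)!$. As in Ref.~\cite{NKT}, we take $N$ even.

For functions on space-time that are integrable at time $T$, define
\begin{equation}
\langle f,g\rangle=\iint \sgn(y'-y)\,f(T,y)\,g(T,y')\,dy\,dy' .
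\label{skew}
\end{equation}
Let $R_k$ be a solution of the heat equation which at time $t_1$ equals $e^{-x^2/2t_1}$ times a polynomial of degree $k$. We choose the polynomials so that $\langle R_k,R_{k+1}\rangle=-\langle R_{k+1},R_k\rangle=1$ for even $k$ and all other products vanish. Such a choice is exhibited in Eq.~(\ref{R}) below. Put $\Phi_k(z)=\langle R_k,p_z\rangle$. With $\sum'$ denoting a sum over $k=0,2,\dots,N-2$, define
\begin{equation}
\begin{aligned}
D(z,z')&={\sum}'\big[R_k(z)R_{k+1}(z')-R_{k+1}(z)R_k(z')\big],\\
\tilde S(z,z')&={\sum}'\big[\Phi_k(z)R_{k+1}(z')-\Phi_{k+1}(z)R_k(z')\big]-p_z(z'),\\
\tilde I(z,z')&=\langle p_z,p_{z'}\rangle-{\sum}'\big[\Phi_k(z)\Phi_{k+1}(z')-\Phi_{k+1}(z)\Phi_k(z')\big].
\end{aligned}
\label{kernels}
\end{equation}
\emph{The main theorem states that, for even $N$ and any observation points with times in $(0,T)$,}
\begin{equation}
\rho(z_1,\dots,z_n)
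=\Pf\begin{bmatrix}-D(z_i,z_j)&\tilde S(z_j,z_i)\\-\tilde S(z_i,z_j)&\tilde I(z_i,z_j)\end{bmatrix}_{i,j=1}^n
=\Tdet\begin{bmatrix}\tilde S(z_i,z_j)&\tilde I(z_i,z_j)\\ D(z_i,z_j)&\tilde S(z_j,z_i)\end{bmatrix}_{i,j=1}^n .
\label{main}
\end{equation}

The second equality is only a change of notation. A self-dual quaternion matrix $B$ satisfies $\Tdet B=\Pf(JB)$, where $J$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ \cite{Dyson}. Moreover, multiplying the first row and column belonging to a point by $\alpha$, and the second by $\beta$, multiplies the Pfaffian by $\alpha\beta$. The choice $\alpha=-\beta=\sqrt{-1}$ at every point reverses the signs of $D$ and $\tilde I$, which gives the second equality. Equation (\ref{main}) is Eq.~(14) of Ref.~\cite{NKT} with its constant determined. There the polynomials are monic and the sums are divided by their norms, which changes nothing. The Gaussian factor at time $t_1$ is also moved from $R_k$ to $p_z$ there, which is another rescaling with $\alpha\beta=1$.

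We prove the first equality in three steps. The first step is a recursion. In Eq.~(\ref{model}), the factor in front of the integral is proportional to $\det[R_{j-1}(z^1_k)]$. Expand this determinant and the other $M$, and follow each walker from $t_1$ to $T$. The product of all the signs is the sign of the permutation of the end points, and $\sgn\Delta$ absorbs it when the end points are relabeled. Hence $P$ is proportional to the symmetrization, at each time separately, of
\[
\int dx^{M+1}\,\sgn\Delta(x^{M+1})\prod_{j=1}^N\Big[R_{j-1}(z^1_j)\prod_{m=1}^M p_{z^m_j}(z^{m+1}_j)\Big].
\]
To obtain $\rho$, we therefore assign the observation points to the walkers in all possible ways and integrate out the unobserved positions by the semigroup property of the heat kernel.

To record the result, order $z_1,\dots,z_n$ by nondecreasing time. For arbitrary functions $f_1,\dots,f_N$ as in Eq.~(\ref{skew}), set
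\begin{equation}
W(f_1,\dots,f_N;z_1,\dots,z_n)=\sum\int dy\,\sgn\Delta(y)\prod_{j=1}^N f_j(\zeta_1)\,p_{\zeta_1}(\zeta_2)\cdots p_{\zeta_r}(T,y_j).
\label{W}
\end{equation}
The sum runs over all $N^n$ assignments, and $\zeta_1,\dots,\zeta_r$ are the points assigned to walker $j$, in order. If there are none, the factor is $f_j(T,y_j)$. An assignment that gives one walker two simultaneous points contributes zero by Eq.~(\ref{heat}), as it should. Thus
\begin{equation}
\rho(z_1,\dots,z_n)=W(R_0,\dots,R_{N-1};z_1,\dots,z_n)\big/W(R_0,\dots,R_{N-1};\emptyset).
\label{ratio}
\end{equation}
Sorting the terms of Eq.~(\ref{W}) by the walker that visits $z_1$ gives
\begin{equation}
W(f_1,\dots,f_N;z_1,\dots,z_n)=\sum_{j=1}^N f_j(z_1)\,W(f_1,\dots,f_{j-1},p_{z_1},f_{j+1},\dots,f_N;z_2,\dots,z_n).
\label{rec}
\end{equation}
In words, some walker is absorbed at $z_1$ and a new one starts there.

The second step recognizes Eq.~(\ref{rec}) as a row expansion. For each point $z$ introduce a symbol $z^*$, the sink at $z$, and extend the product (\ref{skew}) bilinearly by
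\[
\langle f,z^*\rangle=-\langle z^*,f\rangle=f(z),\qquad \langle z^*,z'^*\rangle=0 .
\]
Write $[\xi_1,\dots,\xi_{2l}]=\Pf[\langle\xi_i,\xi_j\rangle]$, which is multilinear and alternating in its entries. We claim that
\begin{equation}
W(f_1,\dots,f_N;z_1,\dots,z_n)=[f_1,\dots,f_N,\;z_1^*,p_{z_1},\dots,z_n^*,p_{z_n}].
\label{key}
\end{equation}
For $n=0$, use $\sgn\Delta(y)=\Pf[\sgn(y_k-y_j)]_{j,k}$; both sides are antisymmetric in $y$ and equal to $1$ for increasing $y$. Each term of this Pfaffian factorizes over pairs, so integration gives $[f_1,\dots,f_N]$. For $n\ge1$, move the pair $z_1^*,p_{z_1}$ to the front, which costs no sign, and expand along the row of $z_1^*$. No observation point is earlier than $z_1$, so $p_{z_i}(z_1)=0$ for every $i$ and only the $f_j$ contribute. The right side of Eq.~(\ref{key}) is therefore
\[
\sum_{j=1}^N(-1)^{j-1}f_j(z_1)\,[p_{z_1},f_1,\dots,f_{j-1},f_{j+1},\dots,f_N,\;z_2^*,p_{z_2},\dots,z_n^*,p_{z_n}].
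\]
Moving $p_{z_1}$ into the place vacated by $f_j$ cancels the sign. This is the recursion (\ref{rec}), and Eq.~(\ref{key}) follows by induction on $n$.

The third step eliminates the first $N$ rows. Take $f_j=R_{j-1}$ and put
\[
\Pi\xi={\sum}'\big(\langle R_k,\xi\rangle R_{k+1}-\langle R_{k+1},\xi\rangle R_k\big).
\]
Then $\xi-\Pi\xi$ is skew orthogonal to $R_0,\dots,R_{N-1}$. Replace each of the last $2n$ entries $\xi$ in Eq.~(\ref{key}) by $\xi-\Pi\xi$. The Pfaffian is unchanged, and its matrix becomes block diagonal. The first block cancels the denominator of Eq.~(\ref{ratio}). The second has the elements
\begin{equation}
\langle\xi-\Pi\xi,\eta-\Pi\eta\rangle=\langle\xi,\eta\rangle-{\sum}'\big(\langle R_k,\xi\rangle\langle R_{k+1},\eta\rangle-\langle R_{k+1},\xi\rangle\langle R_k,\eta\rangle\big).
\label{schur}
\end{equation}
For $(\xi,\eta)=(z^*,z'^*)$, $(p_z,z'^*)$ and $(p_z,p_{z'})$, these are $-D(z,z')$, $-\tilde S(z,z')$ and $\tilde I(z,z')$. This completes the proof of Eq.~(\ref{main}).

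The parity of $N$ is not essential to the argument. For odd $N$, insert after $f_N$ a symbol $\infty$ with $\langle f,\infty\rangle=\int f(T,y)\,dy$ and $\langle z^*,\infty\rangle=0$. It represents an extra walker held at $y_{N+1}=+\infty$. Equation (\ref{key}) holds with the same proof, and eliminating the first $N+1$ rows again leaves a Pfaffian of size $2n$. We keep $N$ even below.

Let us now make the kernels explicit. The resulting Hermite sums are essentially those of Refs.~\cite{FNH,KNT}, and the use of a derivative for the odd $R_k$ is classical \cite{AFNV}. By Brownian scaling we may set $T=1$. Let $\psi_k(\lambda)=(2^kk!\sqrt\pi)^{-1/2}H_k(\lambda)e^{-\lambda^2/2}$ be the orthonormal Hermite functions. They satisfy
\begin{equation}
\psi_k'+\lambda\psi_k=\sqrt{2k}\,\psi_{k-1},\qquad \psi_k'-\lambda\psi_k=-\sqrt{2k+2}\,\psi_{k+1},
\label{ladder}
\end{equation}
and Mehler's formula \cite{Szego}: for $0<r<1$,
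\[
\sum_{k\ge0}r^k\psi_k(\lambda)\psi_k(\mu)=\frac{1}{\sqrt{\pi(1-r^2)}}\exp\Big[-\frac{(1+r^2)(\lambda^2+\mu^2)-4r\lambda\mu}{2(1-r^2)}\Big].
\]
For $z=(t,x)$ with $0<t\le1$, put $c=\sqrt{t(2-t)}$, $q=\sqrt{t/(2-t)}$, $\lambda=x/c$ and
\[
u_k(z)=t^{-1/2}q^{-k}e^{-(1-t)\lambda^2/2}\psi_k(\lambda),\qquad
v_k(z)=(2-t)^{-1/2}q^{k}e^{(1-t)\lambda^2/2}\psi_k(\lambda).
\]
Mehler's formula with $r=q/q'$, where $q'$ belongs to the time $t'$, becomes
\begin{equation}
p_z(z')=\sum_{k\ge0}v_k(z)u_k(z'),\qquad t<t'\le1 .
\label{mehler}
\end{equation}
Since $\int u_kv_l\,dx=\delta_{kl}$ at each time, Eq.~(\ref{mehler}) shows that $u_k$ evolves by the heat kernel. It is $e^{-x^2/2t}$ times a polynomial of degree $k$, and $u_k(1,y)=\psi_k(y)$.

For every even $k\ge0$ we take
\begin{equation}
R_k=u_k,\qquad R_{k+1}=-\tfrac12\partial_xu_k=\sqrt{\tfrac{k+1}{8}}\,u_{k+1}-\sqrt{\tfrac k8}\,u_{k-1},
\label{R}
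\end{equation}
where the last equality follows from Eq.~(\ref{ladder}). An integration by parts gives $\langle f,R_{k+1}\rangle=\int f(1,y)\psi_k(y)\,dy$, and two functions of the same parity have zero product. These two facts prove the required skew orthogonality. The polynomial parts are proportional to $H_k(\lambda)$ and $H_{k+1}(\lambda)-2kq^2H_{k-1}(\lambda)$, as in Eq.~(15) of Ref.~\cite{NKT}.

For even $k\ge2$, Eq.~(\ref{R}) can be written as $u_{k+1}=\sqrt{k/(k+1)}\,\big(u_{k-1}+\sqrt{8/k}\,R_{k+1}\big)$. Iterating, we find for odd $l>N$ that
\[
u_l=\kappa_{Nl}\,u_{N-1}+\sum_{\substack{N\le k<l\\ k\ \rm even}}\sqrt{8/k}\;\kappa_{kl}R_{k+1},\qquad
\kappa_{kl}=\prod_{\substack{k\le i<l\\ i\ \rm even}}\sqrt{\frac{i}{i+1}} .
\]
Insert this into Eq.~(\ref{mehler}) with $t'=1$, and put $w_k=\sum_{l>k,\ l\ \rm odd}\kappa_{kl}v_l$. As functions at time $1$,
\[
p_z=\Big\{\sum_{k<N}v_k(z)u_k+w_N(z)u_{N-1}\Big\}+\sum_{\substack{k\ge N\\ k\ \rm even}}\Big[v_k(z)R_k+\sqrt{8/k}\;w_k(z)R_{k+1}\Big].
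\]
All series converge absolutely in $L^1$. Indeed $v_k(z)=O(q^k)$ with $q<1$, while $\|\psi_k\|_1=O(\sqrt k)$ by the Cauchy--Schwarz inequality. The term in braces lies in the span of $R_0,\dots,R_{N-1}$, and the rest is skew orthogonal to that span. So the term in braces is $\Pi p_z$. By Eqs.~(\ref{kernels}) and (\ref{schur}), $\tilde S(z,z')=(\Pi p_z)(z')-p_z(z')$ and $\tilde I(z,z')=\langle p_z-\Pi p_z,p_{z'}-\Pi p_{z'}\rangle$. We conclude that
\begin{equation}
\begin{aligned}
D(z,z')&=\tfrac12(\partial_x-\partial_{x'}){\sum}'u_k(z)u_k(z'),\\
\tilde S(z,z')&=w_N(z)u_{N-1}(z')+\begin{cases}\ \ \sum_{k<N}v_k(z)u_k(z'),&t\ge t',\\ -\sum_{k\ge N}v_k(z)u_k(z'),&t<t',\end{cases}\\
\tilde I(z,z')&=\sum_{k\ge N,\ k\ \rm even}\sqrt{8/k}\,\big[v_k(z)w_k(z')-w_k(z)v_k(z')\big].
\end{aligned}
\label{explicit}
\end{equation}

We turn to large $N$. We use two classical estimates for a single Hermite function (Theorems 8.22.9 and 8.91.3 of Ref.~\cite{Szego}):
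\begin{equation}
2^{-1/4}k^{1/12}\psi_k\big(\sqrt{2k+1}+2^{-1/2}k^{-1/6}Y\big)\to\Ai(Y),\qquad
\sup_\lambda|\psi_k(\lambda)|\le C(k+1)^{-1/12}.
\label{PR}
\end{equation}
The limit is taken as $k\to\infty$ and is uniform for bounded $Y$. For fixed $t\in(0,1)$, the bound and Eq.~(\ref{explicit}) give $\rho(z)=c^{-1}\sum_{k<N}\psi_k(x/c)^2+O(N^{-1/6})$. The sum is the GUE eigenvalue density. The walkers therefore obey Wigner's semicircle law, with edges at $\pm c\sqrt{2N}$.

To look at the upper edge, fix $\tau_i>0$ and $X_i\in\mathbb R$ for $i=1,\dots,n$. Let $\epsilon=N^{-1/3}$, and let $z_i$ be the point with
\begin{equation}
t=1-\epsilon\tau_i,\qquad x=c_i\big(\sqrt{2N}+\sqrt{\epsilon/2}\,X_i\big),
\label{scaling}
\end{equation}
where $c_i$ is the value of $c$ at that time. \emph{The limit theorem states that, as $N\to\infty$ through even integers,}
\begin{equation}
\prod_{i=1}^n\big(c_i\sqrt{\epsilon/2}\,\big)\,\rho(z_1,\dots,z_n)\longrightarrow
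\Tdet\begin{bmatrix}\tilde{\cal S}_{ij}&\tilde{\cal I}_{ij}\\ {\cal D}_{ij}&\tilde{\cal S}_{ji}\end{bmatrix}_{i,j=1}^n .
\label{edge}
\end{equation}
Here, with $a_i(s)=e^{-\tau_is}\Ai(X_i+s)$ and $b_i(s)=e^{-\tau_is}\Ai(X_i-s)$,
\begin{align*}
{\cal D}_{ij}&=\frac14\int_0^\infty\big[a_i(s)a_j'(s)-a_j(s)a_i'(s)\big]ds,\\
\tilde{\cal I}_{ij}&=\iint_{0<s<r}\big[b_j(s)b_i(r)-b_i(s)b_j(r)\big]ds\,dr,\\
\tilde{\cal S}_{ij}&={\cal K}_{ij}+\frac12\Ai(X_j)\int_0^\infty b_i(s)\,ds,\\
{\cal K}_{ij}&=\begin{cases}\ \ \int_0^\infty e^{(\tau_i-\tau_j)s}\Ai(X_i+s)\Ai(X_j+s)\,ds,&\tau_i\le\tau_j,\\[2pt]
-\int_{-\infty}^0 e^{(\tau_i-\tau_j)s}\Ai(X_i+s)\Ai(X_j+s)\,ds,&\tau_i>\tau_j.\end{cases}
\end{align*}
This is Eq.~(18) of Ref.~\cite{NKT}.

For the proof, put $s=\epsilon(N-k)$ and $A_k(X)=(2\epsilon)^{-1/4}\psi_k\big(\sqrt{2N}+\sqrt{\epsilon/2}\,X\big)$. By Eq.~(\ref{PR}), $A_k(X)-\Ai(X+s)\to0$ uniformly for bounded $s$ and $X$. Also $|A_k|\le C(1+|s|)$ for all $k$ and $X$. Indeed, $A_k$ is uniformly bounded for $k\ge N/2$, while for $k<N/2$ it is $O(N^{1/12})$ and $s>N^{2/3}/2$. The Hermite equation and Taylor's formula read
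\[
A_k''=\big(X+s+\tfrac14\epsilon^2X^2-\tfrac12\epsilon\big)A_k,\qquad
A_k'(X)=A_k(X+1)-A_k(X)-\int_0^1(1-h)A_k''(X+h)\,dh .
\]
Hence the first two derivatives converge to those of $\Ai(X+s)$ in the same sense, and they are $O((1+|s|)^2)$ for bounded $X$.

At a point of the form (\ref{scaling}), let $\theta=q^Ne^{(1-t)\lambda^2/2}$ and $\hat\tau=\epsilon^{-1}\operatorname{artanh}(\epsilon\tau)$. Then $q^{N-k}=e^{-\hat\tau s}$ and $\hat\tau\to\tau$. Up to factors that tend to $1$ and do not depend on $k$, the definitions give
\begin{gather*}
\theta u_k=(2\epsilon)^{1/4}e^{-\hat\tau s}A_k,\qquad
\theta^{-1}v_k=(2\epsilon)^{1/4}e^{\hat\tau s}A_k,\\
\sqrt{\epsilon/2}\;\theta\,\partial_xu_k=(2\epsilon)^{1/4}e^{-\hat\tau s}\big[A_k'-\tau(1+\tfrac12\epsilon^2X)A_k\big].
\end{gather*}
After division by $(2\epsilon)^{1/4}$, these tend to $a(s)$, $b(-s)$ and $a'(s)$, respectively. Furthermore $0<\kappa_{kl}\le1$, and $\kappa_{kl}\to1$ when $N\le k<l\le N+O(N^{1/3})$.

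Now rescale the Pfaffian in Eq.~(\ref{main}) with $\alpha=\sqrt{\epsilon/2}\,\theta$ and $\beta=\theta^{-1}$ at each point. Since $c_i\to1$, this supplies the prefactor in Eq.~(\ref{edge}). Every sum in Eq.~(\ref{explicit}) becomes a Riemann sum in $s$. The mesh is $\epsilon$, or $2\epsilon$ when the parity of the index is prescribed. The prefactors are $\epsilon/2$ for $D$, $\epsilon$ for $\tilde S$, and $4\epsilon^2\sqrt{N/k}$ for the double sum $\tilde I$.

With one exception, each summand is bounded by a polynomial times a decaying exponential in each summation variable. The decay rates tend to $\tau_i+\tau_j$ in $D$, to $\tau_i$ or $\tau_j$ in $\tilde I$ and $w_N$, and to $|\tau_i-\tau_j|$ in the main sum of $\tilde S$. The exception is this last sum when $\tau_i=\tau_j$. For it, the Christoffel--Darboux formula and Eq.~(\ref{ladder}) give
\[
\epsilon\sum_{k<N}A_k(X)A_k(Y)=\frac{A_N(X)A_N'(Y)-A_N'(X)A_N(Y)}{X-Y}-\frac\epsilon2A_N(X)A_N(Y).
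\]
Since two derivatives converge, the right side tends, also for $X=Y$, to the Airy kernel \cite{TW94}
\[
\frac{\Ai(X)\Ai'(Y)-\Ai'(X)\Ai(Y)}{X-Y}=\int_0^\infty\Ai(X+s)\Ai(Y+s)\,ds .
\]
Dominated convergence applies to all the other sums, and we obtain
\[
\tfrac\epsilon2\,\theta_i\theta_jD(z_i,z_j)\to-{\cal D}_{ij},\qquad
\sqrt{\tfrac\epsilon2}\;\frac{\theta_j}{\theta_i}\tilde S(z_i,z_j)\to\tilde{\cal S}_{ij},\qquad
\frac{\tilde I(z_i,z_j)}{\theta_i\theta_j}\to-\tilde{\cal I}_{ij}.
\]
The rescaled matrix thus converges to $J$ times the matrix in Eq.~(\ref{edge}). This proves the limit theorem.

Finally, let all $\tau_i\to\infty$ with their differences fixed. By dominated convergence, ${\cal D}_{ij}$, $\tilde{\cal I}_{ij}$ and $\int_0^\infty b_i(s)\,ds$ tend to zero, while ${\cal K}_{ij}$ does not change. The right side of Eq.~(\ref{edge}) therefore tends to $\det[{\cal K}_{ij}]$, the time-homogeneous edge correlation function of the GUE class. At $t=T$, on the other hand, the density is proportional to $|\Delta(y)|\prod_je^{-y_j^2/2T}$, which is that of the GOE. The crossover at the edge thus takes place on the shrinking scale $T-t\sim N^{-1/3}T$. This is the sense in which Ref.~\cite{NKT} calls the transition discontinuous.

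In summary, the quaternion determinant formula follows from the single identity (\ref{key}), whose two sides satisfy the same recursion in the earliest observation point. Its edge limit, for observation times before $T$ as in Ref.~\cite{NKT}, follows from the Riemann sums (\ref{explicit}). We have not treated the edge limit at the end point $\tau=0$, nor the bulk regime, which Ref.~\cite{NKT} mentions without formulas. Both can be found in Ref.~\cite{KNT}.

\end{document}
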